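# Polynomial regression for Bermudan options on unbounded state spaces: Integral tests for slow convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the degree $K$ of polynomial regressors may grow with the number $N$ of Monte Carlo paths if neither the underlying nor the fitted functions are truncated. Let $\varphi\ge1$ be nondecreasing and doubling. We show that the worst-case mean square error of Glasserman and Yu can tend to zero in some unbounded model, with $K\approx\varphi(\log N)\log N$, if and only if $\int^\infty du/(u\varphi(u)^2)=\infty$. If the integral converges, then the error explodes along a subsequence for every unbounded law with finite moments, in any dimension. If it diverges, then convergence takes place in an exponential Lévy model, so that subexponentially many paths can suffice. In contrast, polynomials in a nondegenerate Lévy process with finite moments always require $4^{(1-o(1))K}$ paths. We also treat the price of a fixed option, computed by least squares with fresh paths at every date. In one dimension, under mild conditions on the density and the payoff, the same integral decides whether $K\approx\varphi(\log N)(\log N)^{3/2}/\sqrt{\log\log N}$ is possible.

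## 1. Introduction

Monte Carlo valuation of a Bermudan option requires estimates of conditional expectations at all exercise dates. Following Longstaff and Schwartz [13] and Tsitsiklis and Van Roy [17], these are usually obtained by regression, most often on polynomials. Convergence for a fixed basis was proved by Clément, Lamberton and Protter [4]. To reach the true price, the degree $K$ has to grow with the number $N$ of paths, and the question is how fast it may do so.

For a bounded state space, Stentoft [15] showed under regularity assumptions that $K^3/N\to0$ is enough. Polynomially many paths also suffice when the regression functions are bounded or clipped; see Egloff [8] and Zanger [19]. Without truncation, Glasserman and Yu [10] found that their worst-case error criterion allows only $K=O(\log N)$ for Brownian motion, and $K=O(\sqrt{\log N})$ for geometric Brownian motion. Gerhold [9] studied four more Lévy processes. He attributed the slow rates to the unbounded support, and viewed his examples as evidence for the conjecture of Glasserman and Yu that the phenomenon extends to other models. The lower bounds in [9, 10] rest on explicit formulas, which exist for only a few processes.

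In this paper we determine how much slowness is forced by unboundedness alone. For the criterion of [10] the answer is an integral test. It implies that
$$K\approx\log N\,(\log\log N)^{1/2+\varepsilon}$$
fails in every unbounded model with finite moments, in any dimension and for any basis of the polynomials. The choice $\varepsilon=0$ succeeds in a suitable exponential Lévy model with an orthonormal basis. So the logarithmic barrier is universal up to an iterated logarithm, but exponential growth of $N$ in $K$ is not. Exponential growth is necessary whenever the regressors are polynomials in the Lévy process itself.

The criterion of [10] involves the exact Gram matrix and a worst payoff that changes with $K$, whereas Stentoft considers least squares and the price of one option. We therefore treat this case too, for the variant of the algorithm that draws fresh paths at every date. In one dimension, under mild conditions on the density and the payoff, we obtain a second integral test. The degree $(\log N)^{3/2+\varepsilon}$ makes the price diverge in every such unbounded model, while $(\log N)^{3/2}$ is possible in our Lévy model.

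The closest work in approximation theory concerns stability of least squares on a compact interval [1, 5, 6, 18] and polynomial inequalities for smooth exponential weights [12]. Our negative results need no smoothness or regular decay of the tails.

Section 2 describes the algorithms and states the test. Section 3 proves the negative result for the mean square error, and Section 4 strengthens it for Lévy processes. Section 5 deals with the price. The model that shows sharpness is constructed in Section 6, and its multi-period price is analyzed in Section 7.

## 2. Unbounded state space and the integral test

Let $S_t$ be a Markov process in $\mathbb R^d$ with deterministic starting point, and let the interest rate be zero. The exercise dates are $0=t_0<\dots<t_m$, and we write $S_n$ for $S_{t_n}$. For payoff functions $h_n$, the continuation values and option values are
$$C_m=0,\qquad V_n=\max\{h_n,C_n\},\qquad C_n(x)=\mathbf E[V_{n+1}(S_{n+1})\mid S_n=x].$$
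Let $\mathcal P_K$ be the space of polynomials of total degree at most $K$. The norm $\|\cdot\|$ is that of $L^2$ for the law of $S_1$, and $\|\cdot\|_I$ is the supremum norm on $I$. Given degrees $K=K_N\ge1$, we put
$$L=\log N,\qquad \kappa_j=K_{\lceil e^j\rceil}.$$
The letters $c$ and $C$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one.

The first problem is the one studied in [9, 10], with $m=2$.

**Assumption A (Martingale basis).** All moments of $S_1$ are finite. For each $K$, the vector $\psi_1=(\psi_{1k})$ is a basis of $\mathcal P_K$, viewed as a subspace of $L^2$, and $\psi_2=(\psi_{2k})$ satisfies $\mathbf E[\psi_{2k}(S_2)\mid S_1]=\psi_{1k}(S_1)$.

The payoff $\beta^{\mathrm T}\psi_2(S_2)$ then has conditional expectation $\beta^{\mathrm T}\psi_1(S_1)$. With $\Psi=\mathbf E[\psi_1(S_1)\psi_1(S_1)^{\mathrm T}]$ and $N$ independent paths, define
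$$\hat\beta=\Psi^{-1}\frac1N\sum_{i=1}^N\beta^{\mathrm T}\psi_2(S_2^{(i)})\,\psi_1(S_1^{(i)}),\qquad \mathrm{MSE}_N=\sup_{|\beta|=1}\mathbf E|\hat\beta-\beta|^2 .$$

The second problem concerns fixed, bounded, nonnegative payoffs and the following *least squares algorithm*. Put $\hat C_m=0$ and $\hat V_n=\max\{h_n,\hat C_n\}$. For $n=m-1,\dots,1$, simulate $N$ new independent paths, and let $\hat C_n$ minimize
$$\sum_{i=1}^N\bigl(\hat V_{n+1}(S_{n+1}^{(i)})-p(S_n^{(i)})\bigr)^2,\qquad p\in\mathcal P_K .$$
Finally, $\hat C_0$ is the average of $\hat V_1(S_1)$ over $N$ further new paths, and $\hat V_0$ is the computed price. This is the recursion of [9, Section 3] with the sample Gram matrix in place of $\Psi$, and with fresh paths at $t_0$ too.

**Assumption B (Density).** We have $d=1$ and $\mathbf E|S_1|<\infty$, and $S_1$ has a density that is bounded outside some compact set.

**Assumption C (Noise).** There is a compact interval $J$ of positive length on which the density of $S_1$ and the function $\operatorname{Var}[h_2(S_2)\mid S_1=x]$ are bounded away from zero.

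A *gauge* is a nondecreasing function $\varphi:[1,\infty)\to[1,\infty)$ with $\varphi(2u)\le C\varphi(u)$.

**Theorem 1.** *For a gauge $\varphi$, the following are equivalent.*

(a) $\displaystyle\int_1^\infty\frac{du}{u\varphi(u)^2}=\infty$.

(b) *There are a model with unbounded $S_1$ and bases satisfying Assumption A such that $\mathrm{MSE}_N\to0$ for $K_N=\lceil\varphi(L)L\rceil$.*

(c) *There are a model with $m=2$ and unbounded $S_1$, and bounded nonnegative payoffs, which satisfy Assumptions B and C, such that $\hat V_0\to V_0$ in probability for $K_N=\lceil\varphi(L)L^{3/2}/\sqrt{\log L}\,\rceil$.*

*If* (a) *holds, then a single exponential Lévy model serves for* (b) *and* (c).

Theorems 5 and 7 show that each of (b) and (c) implies (a). Theorems 12 and 13 give the converse implications. Table 1 displays special cases.

**Table 1.** Degrees for $N$ paths under the assumptions of Theorem 1, with $L=\log N$ and $\varepsilon>0$.

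| Criterion | Possible in some unbounded model | Impossible in every unbounded model |
|---|---|---|
| Mean square error | $L(\log L)^{1/2}$ | $L(\log L)^{1/2+\varepsilon}$ |
| Price | $L^{3/2}(\log\log L)^{1/2}$ | $L^{3/2}(\log\log L)^{1/2+\varepsilon}$ |

We will use two standard tools. For the classical facts about polynomials that appear below, see [3, 16].

**Lemma 2.** *If $p$ is a univariate complex polynomial of degree at most $K$, then*
$$|p(xe^z)|\le\exp\bigl(K(2\sqrt{|z|}+|z|)\bigr)\,\|p\|_{[0,b]},\qquad x\in[0,b],\ z\in\mathbb C .$$

*Proof.* Let $b=1$. Bernstein's lemma gives $|p(w)|\le e^{Kg}\|p\|_{[0,1]}$, where $g\ge0$ and $\cosh g=|w|+|w-1|$. For $w=xe^z$ and $r=|z|$ we have $\cosh g\le1+2|w-x|\le2e^r-1$. Hence $\cosh(g/2)\le e^{r/2}$, and $g/2\le r/2+\log(1+\sqrt{1-e^{-r}})\le r/2+\sqrt r$. ∎

The next argument is familiar from series estimation [14]; see also [5].

**Lemma 3.** *Let $Z,Z_1,\dots,Z_N$ be independent real random variables with a common density. Let $I$ be an interval, and let $e_0,\dots,e_K$ be an orthonormal basis of $\mathcal P_K$ for the inner product $\mathbf E[p(Z)q(Z);Z\in I]$. Put $\Lambda=\sum e_k^2$. With probability at least $1-4\,\mathbf E[\Lambda(Z)^2;Z\in I]/N$,*
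$$\mathbf E[p(Z)^2;Z\in I]\le\frac2N\sum_{Z_i\in I}p(Z_i)^2\qquad\text{for all }p\in\mathcal P_K. \tag{2.1}$$
*If $I$ is bounded and the density is at least $\delta/|I|$ on $I$, then*
$$\|p\|_I^2\le\delta^{-1}(K+1)^2\,\mathbf E[p(Z)^2;Z\in I],\qquad p\in\mathcal P_K, \tag{2.2}$$
*and $\mathbf E[\Lambda(Z)^2;Z\in I]\le(K+1)^3/\delta$.*

*Proof.* The expected squared Frobenius distance between the sample Gram matrix of the $e_k\mathbf 1_I$ and the identity is at most $\mathbf E[\Lambda(Z)^2;Z\in I]/N$. If this distance is at most $1/2$, then (2.1) holds. Expansion in Legendre polynomials gives $\|p\|_I^2\le(K+1)^2|I|^{-1}\int_Ip^2$, hence (2.2). Thus $\Lambda\le(K+1)^2/\delta$ on $I$, while $\mathbf E[\Lambda(Z);Z\in I]=K+1$. ∎

## 3. The mean square error: Arbitrary models

We first remove the dependence on the basis. Let $\Lambda$ be the sum of the squares of an orthonormal basis of $\mathcal P_K$, evaluated at $S_1$.

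**Lemma 4.** *Under Assumption A, every $p\in\mathcal P_K$ with $\|p\|=1$ satisfies $p(S_1)^2\le\Lambda$ and*
$$N\cdot\mathrm{MSE}_N+1\ \ge\ \frac{\mathbf E\Lambda^2}{\dim\mathcal P_K}\ \ge\ \mathbf E[p(S_1)^4]^{1/2}.$$

*Proof.* Let $\beta_i$ be orthonormal eigenvectors of $\Psi$ with eigenvalues $\tau_i$. The variables $e_i=\tau_i^{-1/2}\beta_i^{\mathrm T}\psi_1(S_1)$ are orthonormal, and $|\Psi^{-1}\psi_1(S_1)|^2=\sum_ke_k^2/\tau_k$. Since $\hat\beta$ is unbiased, the choice $\beta=\beta_i$ and Jensen's inequality give
$$N\cdot\mathrm{MSE}_N+1\ge\mathbf E\bigl[(\beta_i^{\mathrm T}\psi_2(S_2))^2\,|\Psi^{-1}\psi_1(S_1)|^2\bigr]\ge\sum_k\frac{\tau_i}{\tau_k}\mathbf E[e_i^2e_k^2].$$
Averaging over $i$ and using $t+1/t\ge2$ yields the first inequality. The second one follows from $\dim\mathcal P_K=\mathbf E\Lambda\le(\mathbf E\Lambda^2)^{1/2}$ and from $p(S_1)^2\le\Lambda$, which is the Cauchy–Schwarz inequality. ∎

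**Theorem 5.** *Let $S_1$ be unbounded in $\mathbb R^d$ with all moments finite, and let $m=2$. Suppose that $K_N$ is nondecreasing and*
$$\sum_j\frac j{\kappa_j^2}<\infty. \tag{3.1}$$

(i) *Under Assumption A, we have $\mathrm{MSE}_N\ge N$ for infinitely many $N$.*

(ii) *Suppose that $h_2$ is bounded, that $\operatorname{Var}[h_2(S_2)\mid S_1]\ge c$ almost surely, and that the least squares solution $\hat C_1$ is almost surely unique. Then $\limsup_N\mathbf P[\|\hat C_1-C_1\|\ge N]>0$.*

Part (ii) shows that the obstruction is caused neither by the exact Gram matrix nor by the worst-case choice of payoff.

*Proof.* Let $Z$ be an unbounded coordinate of $S_1$, and put
$$b(u)=\inf\{b\ge0:\mathbf P[|Z|>b]\le e^{-u}\}. \tag{3.2}$$
Then $b(u)\to\infty$ and $\mathbf P[|Z|>b(u)]\le e^{-u}\le\mathbf P[|Z|\ge b(u)]$.

Let $j$ run through the large powers of two, and define $\theta_j\ge0$ by $\cosh\theta_j=b(10j)/b(5j)$. The sum of the $\log\cosh\theta_j$ telescopes and diverges. As $\log\cosh\theta\le\theta^2/2$, we get $\sum\theta_j^2=\infty$. On the other hand, (3.1) and monotonicity give $\sum j^2/\kappa_j^2<\infty$ over the powers of two. Hence $\kappa_j\theta_j/j\to\infty$ along a subsequence.

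For large $j$ in this subsequence put $N=\lceil e^j\rceil$ and $p(S_1)=T_{\kappa_j}(Z/b(5j))$, where $T_k$ is the Chebyshev polynomial. Then
$$\mathbf P[|p(S_1)|>1]\le e^{-5j},\qquad\|p\|^2\ge e^{-10j}\cosh^2(\kappa_j\theta_j)\ge e^{10j}.$$
By the Cauchy–Schwarz inequality, $\|p\|^2\le1+e^{-5j/2}\,\mathbf E[p(S_1)^4]^{1/2}$. Lemma 4, applied to $p/\|p\|$, gives $N\cdot\mathrm{MSE}_N+1\ge e^{5j/2}/2$. This proves (i).

For (ii), condition on the points $S_1^{(i)}$. With high probability, $|p|\le1$ at all of them. The inner product of $\hat C_1$ and $p/\|p\|$ has the form $T=\sum a_ih_2(S_2^{(i)})$, where the $a_i$ depend only on these points. Least squares reproduces $p$, so
$$\|p\|=\sum a_ip(S_1^{(i)})\le|a|\sqrt N,$$
and therefore $|a|\ge N^4$. The responses are conditionally independent and bounded, with variances at least $c$. Conditionally, then, $\mathbf ET^2\ge(\mathbf ET)^2+c|a|^2$ and $\mathbf ET^4\le8(\mathbf ET)^4+C|a|^4$. By the Paley–Zygmund inequality, $|T|\ge c|a|$ with probability at least $c$. Finally, $\|\hat C_1\|\ge|T|$ and $C_1$ is bounded. ∎

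## 4. The mean square error: Lévy processes

For polynomials in a Lévy process, such as the log-price of an exponential Lévy model, there is a bound for every $K$ and $N$ that does not depend on the process.

**Theorem 6.** *Let $S_t$ be a real Lévy process that is not deterministic, and let Assumption A hold. Then*
$$N\cdot\mathrm{MSE}_N+1\ge\frac1{K+1}\binom{2K}K.$$
*In particular, $\mathrm{MSE}_N\to0$ implies $K_N\le(1+o(1))\log N/\log4$.*

*Proof.* The variable $X=S_1$ has infinite support. Let $p$ be its orthonormal polynomial of degree $K$. By Lemma 4, it suffices to prove
$$\mathbf E[p(X)^4]\ge\binom{2K}K. \tag{4.1}$$
We transfer the problem to Bargmann's Fock space [2].

Define polynomials $a_i$ by the formal identity $e^{sx}/\mathbf Ee^{sX}=\sum a_i(x)s^i$. The leading term of $a_i$ is $x^i/i!$. If $\chi_r$ denotes the $r$th cumulant of $X$, then
$$\sum_{i,j\ge0}\mathbf E[a_i(X)a_j(X)]s^it^j=\exp\Bigl(\sum_{i,j\ge1}\frac{\chi_{i+j}}{i!\,j!}s^it^j\Bigr).$$
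By the Lévy–Khintchine formula, $\chi_{i+j}=\sigma^2\mathbf 1_{\{i=j=1\}}+\int x^{i+j}\nu(dx)$, which is a positive semidefinite matrix. So there are $v_1,\dots,v_{2K}\in\mathbb R^{2K}$ with $v_i\cdot v_j=\chi_{i+j}/(i!\,j!)$. Put $v(s)=\sum v_is^i$.

Equip the real polynomials in $\zeta\in\mathbb R^{2K}$ with the inner product in which monomials are orthogonal and $\langle\zeta^\alpha,\zeta^\alpha\rangle=\alpha!$. Write $\|\cdot\|_*$ for its norm. Define $B_i$ by $\exp(v(s)\cdot\zeta)=\sum B_i(\zeta)s^i$. Then $\deg B_i\le i$, and every polynomial $F$ satisfies
$$\sum_i\langle F,B_i\rangle s^i=F(v(s)). \tag{4.2}$$
Thus $\langle B_i,B_j\rangle$ has the generating function $\exp(v(s)\cdot v(t))$, and $Ua_i=B_i$ defines a linear isometry $U$ on $\mathcal P_{2K}$.

Write $p=\gamma a_K+\cdots$, so that $p^2=\gamma^2\binom{2K}Ka_{2K}+\cdots$, where the dots stand for terms of lower degree. Let $F=Up$. Orthogonality and (4.2) give $F(v(s))=\gamma^{-1}s^K+O(s^{K+1})$. Square this and apply (4.2) to $F^2$. It follows that $F^2$ is orthogonal to $B_0,\dots,B_{2K-1}$ and that $\langle F^2,B_{2K}\rangle=\gamma^{-2}$. Therefore
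$$\binom{2K}K=\langle F^2,U(p^2)\rangle\le\|F^2\|_*\;\mathbf E[p(X)^4]^{1/2}.$$

It remains to show $\|F^2\|_*^2\le\binom{2K}K$. Let $F_0,\dots,F_K$ be the homogeneous parts of $F$. The number $\|F_i\|_*^2$ is $i!$ times the squared Euclidean norm of the associated symmetric tensor. Symmetrization is a contraction, so $\|F_iF_j\|_*^2\le\binom{i+j}i\|F_i\|_*^2\|F_j\|_*^2$. By the Cauchy–Schwarz inequality,
$$\|F^2\|_*^2\le\sum_{r=0}^{2K}\Biggl(\sum_{\substack{i+j=r\\i,j\le K}}\binom ri\Biggr)\sum_{i+j=r}\|F_i\|_*^2\|F_j\|_*^2.$$
The sum in parentheses is at most $\sum_i\binom ri\binom{2K-r}{K-i}=\binom{2K}K$, and $\|F\|_*=1$. This proves (4.1). ∎

## 5. The price: The single-period problem

### 5.1. Main result and choice of scale

A large $L^2$ error need not affect the price, because it may be located where no simulated path goes. Also, negative values of $\hat C_1$ are removed by the maximum with $h_1$. We must therefore find a large positive value of $\hat C_1$ at one of the fresh paths.

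**Theorem 7.** *Let $m=2$, let $S_1$ be unbounded, and let the payoffs be bounded and nonnegative. Suppose that Assumptions B and C hold, that $K_N$ is eventually nondecreasing with $K_N^3/N\to0$, and that*
$$\sum_{j\ge2}\frac{j^2}{\kappa_j^2\log j}<\infty. \tag{5.1}$$
*Then the least squares algorithm satisfies $\limsup_N\mathbf P[\hat V_0\ge N]>0$.*

Define $b(u)$ by (3.2) with $Z=S_1$. Now $\mathbf P[|S_1|>b(u)]=e^{-u}$, and $b(u)\le Ce^u$ because the mean is finite. Put
$$\Delta_j=b(j+1)-b(j)>0,\qquad\eta_j=\frac{\Delta_j}{b(j+1)},\qquad s_j=\lfloor\tfrac12\log j\rfloor,\qquad\theta_j=\operatorname{arcosh}\frac{b(j+1)}{b(j-s_j)}.$$
Call $j$ *good* if $\Delta_{j+1}\le3\Delta_j$ and $\eta_j\ge j^{-2}$.

**Lemma 8.** *There is a sequence of good indices along which $\kappa_j\theta_j/j\to\infty$.*

*Proof.* Since $\prod(1-\eta_j)=0$, we have $\sum\eta_j=\infty$. Call $j$ steep if $\Delta_{j+1}>3\Delta_j$. As $b(j)\le Ce^j$, infinitely many indices are not steep. Group each such $j$ with the run of steep indices immediately before it. The $\Delta_i$ of this group sum to at most $\frac32\Delta_j$. If $\eta_j\le\frac13$, then $b(i)\ge b(j+1)/2$ throughout the group, and its $\eta_i$ sum to at most $3\eta_j$. Hence $\sum\eta_j$ diverges over the indices that are not steep. Discarding those with $\eta_j<j^{-2}$ shows that it diverges over the good indices.

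Suppose that $\theta_j\le Cj/\kappa_j$ for all good $j$. For these $j$,
$$\sum_{i=j-s_j}^j\eta_i\le\log\cosh\theta_j\le Cj^2/\kappa_j^2.$$
For large $k$, cut $[2^k,2^{k+1})$ into $O(2^k/k)$ intervals of length at most $s_{2^k}$, and apply this bound to the last good index of each interval that contains one. The good indices in $[2^k,2^{k+1})$ thus contribute at most $C8^k/(k\kappa_{2^k}^2)$ to $\sum\eta_j$. By (5.1) and monotonicity this is summable in $k$, a contradiction. ∎

From now on $j$ tends to infinity along this sequence. Since $K_N$ is eventually nondecreasing and $o(N)$, we can choose an integer $n\in[e^j,2e^j]$ with $K_n=K_{n+3}$. Call this degree $K$. By (5.1) and monotonicity, $K\ge\kappa_j\ge j$ for large $j$.

After a reflection, if necessary, the interval $W=[b(j+1),b(j+2)]$ has probability at least $c/n$. Put $D=4b(j+1)$. Then $W\subset[-D,D]$ and $D\le Cn$. Since $j$ is good,
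$$z-x\ge\frac D{4j^2},\qquad\frac14\le\frac{z-x}{z'-x}\le4\qquad\text{for }z,z'\in W,\ |x|\le b(j). \tag{5.2}$$

Consider the following auxiliary experiment. A *base sample* $(x_i,y_i)$, $i\le n$, is drawn from the law of $(S_1,h_2(S_2))$ conditioned on $|S_1|\le b(j)$. Further pairs $(z_i,y_i')$, $i\le2^{13}+2$, are drawn from the same law conditioned on $S_1\in W$. All pairs are independent. Let $g_A\in\mathcal P_K$ be the least squares fit to the base sample together with the further pairs indexed by $A$. We will show that, with high probability,
$$g_A(z_i)\ge n^3\quad\text{for some }A\text{ with }\#A\in\{1,3\}\text{ and some }i\notin A. \tag{5.3}$$

This implies Theorem 7. Indeed, the number of pairs $(A,i)$ is bounded. By exchangeability, there is $\ell\in\{1,3\}$ with $\mathbf P[g_{\{1,\dots,\ell\}}(z_{\ell+1})\ge n^3]\ge c$. Run the algorithm with $N=n+\ell$. With probability
$$\binom N\ell\,\mathbf P[S_1\in W]^\ell\,(1-e^{-j})^n\ge c,$$
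exactly $\ell$ regression points lie in $W$ and the others lie in $[-b(j),b(j)]$. Independently, with probability at least $c$, some path used for $\hat C_0$ has $S_1\in W$. Given these events, the regression data and the first such point are distributed as in the auxiliary experiment. Since $\hat V_1\ge0$, we obtain $\hat V_0\ge n^3/N\ge N$ with probability at least $c$.

### 5.2. The size of the fitted values

The $z_i$ have a density bounded by $Cn$. So, with high probability, they are at least $n^{-2}$ apart, and we assume this below. By (5.2), their distance from the base points is at least $n^{-2}$ as well.

**Lemma 9.** *With high probability, for all $A$ with $\#A\le3$ and all $i\notin A$, there is a nonzero $p\in\mathcal P_K$ that vanishes at $z_l$ for $l\in A$ and satisfies $p(z_i)^2\ge n^{20}\sum_{l\le n}p(x_l)^2$.*

*Proof.* In the spirit of [1, 6], we combine a Chebyshev polynomial with zeros at the outermost points. Put $a=b(j-s_j)$. The expected number of base points outside $[-a,a]$ is $O(\sqrt j)$, so with high probability there are at most $j^{2/3}$ of them. Then
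$$p(x)=T_{\lfloor K/2\rfloor}(x/a)\prod_{|x_l|>a}\frac{x-x_l}{2D}\prod_{l\in A}\frac{x-z_l}{2D}$$
belongs to $\mathcal P_K$, and $|p|\le1$ on the base sample. By (5.2),
$$\log|p(z_i)|\ge\lfloor K/2\rfloor\theta_j-j^{2/3}\log(8j^2)-C\log n.$$
By Lemma 8, this exceeds $11\log n$ for large $j$. ∎

Assumption C provides noise only on $J$, far away from $W$. The Christoffel–Darboux formula shows that this is enough.

**Lemma 10.** *With high probability, $|g_A(z_i)|\ge n^3$ for all $A$ with $\#A\le3$ and all $i\notin A$.*

*Proof.* Fix $A$ and $w=z_i$. We use the inner product given by summation over the regression points, with norm $|\cdot|_2$, and we write $|p|_J^2=\sum_{x_l\in J}p(x_l)^2$. By Lemma 3 and $K^3/n\to0$, with high probability
$$\|p\|_J\le CKn^{-1/2}|p|_J,\qquad p\in\mathcal P_{K+1}. \tag{5.4}$$
Let $p_0,\dots,p_{K+1}$ be the orthonormal polynomials, and let $q=\sum_{l\le K}p_l(w)p_l$. Then $q$ represents evaluation at $w$ on $\mathcal P_K$, and $g_A(w)$ is the inner product of $q$ with the responses. Lemma 9 gives $|q|_2\ge n^{10}$.

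The polynomial $(x-w)q(x)$ is orthogonal to $\mathcal P_{K-1}$. It therefore equals $\tau u$, where $u$ is a unit vector in the span of $p_K$ and $p_{K+1}$, and $\tau\ge n^{-2}|q|_2\ge n^8$. Let $v$ be a unit vector in this span that is orthogonal to $u$. The modulus of the Wronskian is invariant under orthogonal changes of basis, so the Christoffel–Darboux formula reads
$$\sum_{l\le K}p_l^2=\alpha\,|u'v-uv'|,\qquad\alpha=|\langle xp_K,p_{K+1}\rangle|\le D.$$
The left side is at least $p_0^2\ge1/(n+3)$. Markov's inequality for derivatives on $J$ and (5.4) yield
$$\frac1{n+3}\le CDK^2\|u\|_J\|v\|_J\le CDK^4n^{-1}|u|_J.$$
Hence, for large $j$,
$$|q|_J\ge\frac{\tau|u|_J}{2D}\ge\frac{cn^8}{D^2K^4}\ge n^4.$$

Now condition on all points $x_l$ and $z_l$. Then $g_A(w)$ is the sum of $\sum_{x_l\in J}q(x_l)y_l$ and an independent term. The former sum has standard deviation at least $c|q|_J\ge cn^4$. By (5.4), its Lyapunov ratio is $O(Kn^{-1/2})$. The Berry–Esseen theorem shows that it lies in any given interval of length $2n^3$ with probability $O(n^{-1}+Kn^{-1/2})$, which tends to zero. ∎

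### 5.3. The sign of the fitted values

Among the further points there are four, which we relabel $z_1<z_2<z_3<z_4$, with
$$2^{12}(z_2-z_1)(z_4-z_3)\le(z_3-z_1)(z_4-z_2). \tag{5.5}$$
To see this, consider the smallest gap between consecutive points. On one side of it there are at least $2^{12}$ other gaps. Take the endpoints of the smallest gap and the two outermost points on that side.

Suppose that the events of Lemmas 9 and 10 occur, but that (5.3) fails. Then all the fitted values in question are negative, and so
$$e_i(A):=y_i'-g_A(z_i)>0\qquad\text{for }\#A\in\{1,3\},\ i\notin A. \tag{5.6}$$
We show that this contradicts (5.5).

Let $k(\cdot,\cdot)$ be the reproducing kernel of $\mathcal P_K$ for summation over the base sample. For $i,l\le4$ put
$$k_{il}=k(z_i,z_l),\qquad G_{il}=\delta_{il}+k_{il},\qquad d_i=y_i'-g_\emptyset(z_i),\qquad r=G^{-1}d.$$
The normal equations give $g_A=g_\emptyset+\sum_{l\in A}k(\cdot,z_l)(G_{AA}^{-1}d_A)_l$. Hence
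$$e_i(A)=\sum_{l=1}^4\bigl(G_{il}-G_{iA}G_{AA}^{-1}G_{Al}\bigr)r_l.$$
The terms with $l\in A$ vanish, and the coefficient of $r_i$ is a positive Schur complement. The case $\#A=3$ of (5.6) therefore gives $r_i>0$ for all $i$. With $\mu_l=k_{22}k_{1l}-k_{12}k_{2l}$, the inequality $e_1(\{2\})>0$ becomes
$$(\mu_1+k_{11}+k_{22}+1)r_1+(\mu_3+k_{13})r_3+(\mu_4+k_{14})r_4>0. \tag{5.7}$$

The ratio $\mu_1/k_{22}$ is the maximum of $p(z_1)^2/\sum p(x_l)^2$ over nonzero $p\in\mathcal P_K$ with $p(z_2)=0$. By Lemma 9 it is at least $n^{20}$, and so is $\mu_1/k_{11}$. In particular $k_{11}\ge1$, and the coefficient of $r_1$ in (5.7) is at most $2\mu_1$.

To estimate the other coefficients, let $\omega$ be the monic orthogonal polynomial of degree $K+1$ for the base sample. Its zeros $\xi$ are simple and lie in $[-b(j),b(j)]$, so $\omega_l:=\omega(z_l)>0$. The polynomials $\omega(x)/(x-\xi)$ form an orthogonal basis of $\mathcal P_K$. Thus
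$$k_{il}=\omega_i\omega_l\sum_\xi\frac{\gamma_\xi}{(z_i-\xi)(z_l-\xi)}$$
with weights $\gamma_\xi>0$. By the Cauchy–Binet formula,
$$\mu_l=\omega_1\omega_l\omega_2^2(z_2-z_1)(z_2-z_l)\sum_{\xi<\xi'}\frac{\gamma_\xi\gamma_{\xi'}(\xi-\xi')^2}{(z_1-\xi)(z_1-\xi')(z_l-\xi)(z_l-\xi')(z_2-\xi)^2(z_2-\xi')^2}.$$
For $l=3,4$ we now get from (5.2)
$$-\mu_l\ge\frac1{16}\,\frac{\omega_l}{\omega_1}\,\frac{z_l-z_2}{z_2-z_1}\,\mu_1,\qquad k_{1l}\le4\,\frac{\omega_l}{\omega_1}\,k_{11}.$$
Since $k_{11}\le n^{-20}\mu_1$ and $(z_2-z_1)/(z_l-z_2)\le Cn^3$, it follows that $\mu_l+k_{1l}\le\mu_l/2<0$. So (5.7) implies
$$64(z_2-z_1)\,\omega_1r_1>(z_4-z_2)\,\omega_4r_4.$$
The same argument with the indices reversed, applied to $e_4(\{3\})>0$, gives
$$64(z_4-z_3)\,\omega_4r_4>(z_3-z_1)\,\omega_1r_1.$$
The product of these two inequalities contradicts (5.5). This proves (5.3), and hence Theorem 7. ∎

## 6. An exponential Lévy model: The single-period problem

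### 6.1. Construction and tail estimates

Let $\varphi$ be a gauge that satisfies condition (a) of Theorem 1. Dividing by a constant, we may assume $\varphi(1)=1$. Put
$$\Phi(u)=\varphi(u)\Bigl(1+\int_1^u\frac{dv}{v\varphi(v)^2}\Bigr)^{1/2},\qquad\lambda_u=u\Phi(u)^2.$$
Then $\Phi$ is a gauge that satisfies (a) too, and $\Phi/\varphi\to\infty$. In particular, $\lambda_1=1$ and $\sum_j1/\lambda_j=\infty$.

Take independent standard Gamma processes $G^1,G^2,\dots$, and define
$$X_t=\sum_{j\ge1}\frac{t-G_t^j}{\lambda_j},\qquad S_t=e^{X_t},\qquad t_n=n. \tag{6.1}$$
The series converges in $L^2$ to a Lévy process, and
$$\mathbf Ee^{sX_t}=\prod_j\Bigl(\frac{e^{s/\lambda_j}}{1+s/\lambda_j}\Bigr)^t,\qquad s\ge0. \tag{6.2}$$
A change of drift makes $S_t$ a martingale. This only rescales the state at each date and leaves $\mathcal P_K$ invariant, so we omit it. The density of $X_1$ is one of the Pólya frequency functions studied by Hirschman and Widder [11].

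For integers $u\ge1$ put $\sigma_u=\sum_{j\le u}1/\lambda_j$ and $\varepsilon_u=u/\lambda_u=\Phi(u)^{-2}$. The doubling property gives $\lambda_u/\lambda_j\le C(u/j)^C$ for $j\le u$. Together with the monotonicity of $\Phi$, this implies
$$\sum_{j\le u}\log\frac{\lambda_u}{\lambda_j}\le Cu,\qquad\sum_{j>u}\frac1{\lambda_j^2}\le\frac u{\lambda_u^2}. \tag{6.3}$$
Constants may now depend on $\varphi$ and $m$.

**Lemma 11.** *Let $1\le n\le m$. For $s,y\ge0$ and integers $u\ge1$,*
$$\mathbf Ee^{s(X_n-n\sigma_u)}\le e^{ns^2u/(2\lambda_u^2)},\qquad\mathbf P[X_n>n\sigma_u+y\varepsilon_u]\le e^{-y^2u/(2n)}, \tag{6.4}$$
$$\mathbf P\bigl[|X_n-n\sigma_u|\le3n\varepsilon_u\bigr]\ge e^{-Cu}. \tag{6.5}$$
*The variable $S_n$ has a positive, nonincreasing density on $(0,\infty)$ and finite moments, and the polynomials are dense in $L^2$ of its law. The quantiles defined by $\mathbf P[X_n>x_n(v)]=e^{-v}$ satisfy*
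$$x_n(w)-x_n(v)\le C(w-v)/\lambda_v,\qquad w\ge v\ge C. \tag{6.6}$$

*Proof.* The first bound in (6.4) follows from (6.2), (6.3) and $x-\log(1+x)\le x^2/2$. The second one is the Chernoff bound with $s=y\lambda_u/n$.

By independence of increments, it suffices to prove (6.5) for $n=1$. The event that $G_1^j\le\lambda_j/\lambda_u$ for all $j\le u$ has probability at least $\prod_{j\le u}\lambda_j/(2\lambda_u)\ge e^{-Cu}$. On this event, the first $u$ terms of (6.1) sum to a number in $[\sigma_u-\varepsilon_u,\sigma_u]$. The rest of the series is independent of them and centered, with variance at most $\varepsilon_u^2$. So its modulus is at most $2\varepsilon_u$ with probability at least $3/4$.

Since $\sigma_u\to\infty$, (6.5) shows that $S_n$ is unbounded. It is the product of the uniform variable $e^{-G_1^1}$ and an independent positive variable. Its density is therefore nonincreasing, and hence positive everywhere on $(0,\infty)$. As $\Phi\to\infty$, we have $\sigma_u=o(\log u)$, and (6.4) gives $\mathbf P[S_n>u]\le e^{-u/(2n)}$ for large $u$. Thus $S_n$ has an exponential moment, which implies that the polynomials are dense.

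Log-concavity is preserved under convolution and weak limits [7]. Hence $X_n$ has a log-concave law, and $x_n$ is concave. By (6.5) and (6.4), there are constants $C'$ and $C''$ with
$$x_n(C'u)\ge n\sigma_u-3n\varepsilon_u,\qquad x_n(2C'u)\le n\sigma_u+C''\varepsilon_u.$$
To the right of $2C'u$, the slope of $x_n$ is therefore at most $C\varepsilon_u/u=C/\lambda_u$. The doubling property now gives (6.6). ∎

In particular, Assumption B holds. Assumption C holds for a put, whose conditional variance is continuous and positive.

### 6.2. Moment bounds

**Theorem 12.** *Consider the model (6.1) with $m=2$, and let $K_N=O(\varphi(L)L)$.*

(i) *Let $\psi_1$ be orthonormal. Then Assumption A holds with $\psi_{2k}\in\mathcal P_K$, and $\mathrm{MSE}_N\le N^{-1+o(1)}$.*

(ii) *If $K_N\to\infty$ and $h_2$ is bounded and nonnegative, then the least squares estimate satisfies $\|\hat C_1-C_1\|\to0$ in probability.*

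*Proof.* Let $u$ be an integer with $K\le u\Phi(u)$. Then $K^2\le u\lambda_u$ and $K\le\lambda_u$, so Lemma 2 gives
$$|p(xe^z)|\le e^{u+2\lambda_u|z|}\|p\|_{[0,b]},\qquad p\in\mathcal P_K,\ x\in[0,b]. \tag{6.7}$$
Take $b=e^{n\sigma_u}$ and $z=(X_n-n\sigma_u)^+$, and use (6.4) with $s=8\lambda_u$. This yields
$$\mathbf E[p(S_n)^4]^{1/4}\le e^{Cu}\|p\|_{[0,e^{n\sigma_u}]},\qquad n=1,2. \tag{6.8}$$
Next let $b=e^{\sigma_u-3\varepsilon_u}$. By (6.5) and monotonicity, the density of $S_1$ is at least $e^{-Cu}/b$ on $[0,b]$. So (6.7) and (2.2) give
$$\|p\|_{[0,e^{\sigma_u}]}\le e^{7u}\|p\|_{[0,b]}\le e^{Cu}\|p\|. \tag{6.9}$$

By (6.2), the transition operator multiplies each monomial by a positive number. For $p\in\mathcal P_K$ there is thus a unique $h\in\mathcal P_K$ with $\mathbf E[h(S_2)\mid S_1]=p(S_1)$. As in the inversion theory of [11], it is given by an entire function of $\mathcal D=x\,d/dx$:
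$$h(e^{\sigma_u}x)=(F(\mathcal D)p)(x),\qquad F(s)=\prod_{j\le u}\Bigl(1+\frac s{\lambda_j}\Bigr)\prod_{j>u}\Bigl(1+\frac s{\lambda_j}\Bigr)e^{-s/\lambda_j}.$$
We estimate $F(\mathcal D)$ on the complex polynomials of degree at most $K$, with the supremum norm on $[0,e^{\sigma_u}]$. The circle $|s|=3\lambda_u$ encloses the eigenvalues $0,\dots,K$ of $\mathcal D$. On this circle $|F(s)|\le e^{Cu}$, by (6.3) and $|(1+w)e^{-w}|\le e^{|w|^2/2}$. With $\zeta=\bar s/|s|$, one checks on monomials that
$$(s-\mathcal D)^{-1}p(x)=\zeta\int_0^\infty e^{-|s|r}p(xe^{r\zeta})\,dr.$$
By (6.7), this resolvent has norm at most $e^u/\lambda_u$. Cauchy's formula now bounds the norm of $F(\mathcal D)$ by $e^{Cu}$, which means that
$$\|h\|_{[0,e^{2\sigma_u}]}\le e^{Cu}\|p\|_{[0,e^{\sigma_u}]}. \tag{6.10}$$

By (6.8)–(6.10), both $\mathbf E[p(S_1)^4]$ and $\mathbf E[h(S_2)^4]$ are at most $e^{Cu}$ if $\|p\|=1$. Since $\Psi$ is the identity, the Cauchy–Schwarz inequality gives
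$$N\cdot\mathrm{MSE}_N\le\sup_{\|p\|=1}\sum_{k=0}^K\mathbf E[h(S_2)^2\psi_{1k}(S_1)^2]\le e^{Cu},\qquad\mathbf E\Lambda^2\le e^{Cu}.$$
As $\Phi/\varphi\to\infty$, we may take $u=\lceil\delta L\rceil$ for any fixed $\delta>0$ and all large $N$. Both bounds are therefore $N^{o(1)}$, which proves (i).

For (ii), let $p^*$ be the best $L^2$ approximation of $C_1$ from $\mathcal P_K$, so that $\|C_1-p^*\|\to0$. Let $|\cdot|_2$ be the Euclidean norm of the values at the regression points. On these points, $\hat C_1-p^*$ is the orthogonal projection of the sum of $C_1-p^*$ and a vector of bounded, conditionally independent, centered errors. The projection has rank $K+1$, so
$$\mathbf E|\hat C_1-p^*|_2^2\le N\|C_1-p^*\|^2+C(K+1)=o(N). \tag{6.11}$$
Since $\mathbf E\Lambda^2=o(N)$, Lemma 3 with $I=(0,\infty)$ completes the proof. ∎

For $\varphi(u)=\sqrt{1+\log u}$, Theorem 12 shows that $\exp(O(K/\sqrt{\log K}))$ paths suffice.

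## 7. An exponential Lévy model: The multi-period problem

For higher degrees the fitted functions may be very large at a few fresh paths. In the model (6.1), such paths are not extreme at the preceding date, and so they have little influence on the next regression.

**Theorem 13.** *Consider the model (6.1) with any fixed $m\ge2$ and bounded nonnegative payoffs. If $K_N\to\infty$ and $K_N=O(\varphi(L)L^{3/2}/\sqrt{\log L})$, then the least squares algorithm satisfies $\hat V_0\to V_0$ in probability.*

*Proof.* Put $s=\log((K+1)^3L)=O(\log L)$ and
$$I_n=[0,e^{x_n(L-s)}],\qquad I_n'=[0,e^{x_n(L+s)}].$$
Among $N$ paths, with high probability, all have $S_n\in I_n'$, and at most $Le^s=N^{o(1)}$ have $S_n\notin I_n$.

*Step 1.* We claim that there is $\rho\in(0,1)$ such that, for $1\le n<m$, with high probability all $N$ paths satisfy
$$S_{n+1}\notin I_{n+1}\quad\Longrightarrow\quad X_n\le x_n((1-\rho)L). \tag{7.1}$$
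With high probability, all paths have $X_n\le x_n(2L)$. The expected number of paths with $X_n>x_n((1-\rho)L)$ and $X_{n+1}-X_n>x_1(2\rho L)$ is $N^{-\rho}$. By independence of increments,
$$x_{n+1}(L-s)\ge x_{n+1}(2L/3)\ge x_n(L/3)+x_1(L/3).$$
So it suffices to show
$$x_n(2L)-x_n(L/3)\le x_1(L/3)-x_1(2\rho L). \tag{7.2}$$
The left side is at most $C\Phi(L)^{-2}$, by (6.6). By (6.5), we have $x_1(L/3)\ge\sigma_{\lfloor cL\rfloor}-C\Phi(L)^{-2}$. Since $\sigma_{2u}-\sigma_u\ge c\varepsilon_u$, (6.4) gives $\mathbf P[X_1>\sigma_{2u}]\le e^{-cu}$, and hence $x_1(2\rho L)\le\sigma_{2\lceil C\rho L\rceil}$. For small $\rho$ and large $N$, the right side of (7.2) is therefore at least
$$(\log(1/\rho)-C)\,\Phi(L)^{-2},$$
where $C$ does not depend on $\rho$. This proves the claim.

*Step 2.* Let $|\cdot|_2$ refer to the regression points at date $n$. By monotonicity of the density and (6.6), the density of $S_n$ on $[0,e^{x_n(v)}]$ is at least
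$$(e^{-v}-e^{-v-1})e^{-x_n(v+1)}\ge ce^{-v}e^{-x_n(v)}$$
for large $v$. Lemma 3 shows that (2.1) holds for $I_n$ with probability $1-O(1/L)$. On this event, (2.2) gives for all $p\in\mathcal P_K$
$$\|p\|_{[0,e^{x_n((1-\rho)L)}]}\le N^{-\rho/2+o(1)}|p|_2,\qquad\|p\|_{I_n}\le C|p|_2. \tag{7.3}$$
By (6.6), the difference $y=x_n(L+s)-x_n(L-s)$ is $O(\log L/(L\Phi(L)^2))$. Hence $K(2\sqrt y+y)=O(L\varphi(L)/\Phi(L))=o(L)$, and Lemma 2 yields
$$\|p\|_{I_n'}\le N^{o(1)}|p|_2. \tag{7.4}$$

*Step 3.* We show by backward induction, for $n=m,\dots,1$, that
$$\int_{I_n}(\hat C_n-C_n)^2\,d\mathbf P_{S_n}\to0\ \text{ in probability},\qquad\|\hat C_n\|_{I_n'}\le N^{1/2+\rho/4}\ \text{ with high probability}. \tag{7.5}$$
This is trivial for $n=m$. Assume it for $n+1$, and write the responses at date $n$ as $V_{n+1}(S_{n+1}^{(i)})+e_i$. Then $|e_i|\le|\hat C_{n+1}-C_{n+1}|(S_{n+1}^{(i)})$. Let $\mathcal O$ be the set of paths with $S_{n+1}\notin I_{n+1}$. The paths are independent of $\hat C_{n+1}$, so the conditional Markov inequality and the first paragraph of the proof give
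$$\sum_{i\notin\mathcal O}e_i^2=o_{\mathbf P}(N),\qquad\sum_{i\in\mathcal O}|e_i|\le N^{1/2+\rho/4+o(1)}\ \text{ with high probability}. \tag{7.6}$$
The least squares projection of the $i$th unit vector has norm $\sup_p|p(S_n^{(i)})|/|p|_2$. For $i\in\mathcal O$ this is at most $N^{-\rho/2+o(1)}$, by (7.1) and (7.3). Thus the projection of the whole vector $(e_i)$ has norm $o_{\mathbf P}(\sqrt N)$.

Let $p^*$ be the best $L^2$ approximation of $C_n$ from $\mathcal P_K$. The estimate (6.11) applies to the exact responses $V_{n+1}(S_{n+1}^{(i)})$, and so $|\hat C_n-p^*|_2=o_{\mathbf P}(\sqrt N)$. The first part of (7.5) now follows from (2.1). The second part follows from (7.4), because $|p^*|_2=O_{\mathbf P}(\sqrt N)$.

Finally, (7.6) also holds for the paths used at date $0$, and it implies $N^{-1}\sum|e_i|\to0$ in probability. By the law of large numbers, $\hat C_0\to C_0(S_0)$ in probability. ∎

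The proof of Theorem 1 is complete.

## 8. Conclusion

An unbounded state space by itself rules out Stentoft's polynomial relation between $K$ and $N$, both for the criterion of Glasserman and Yu and, under Assumptions B and C, for the price computed with fresh paths. This confirms the explanation proposed in [9]. The exact extent of the restriction is given by the integral in Theorem 1, and exponential Lévy models already reach this limit.

Theorems 5 and 7 assert failure along a subsequence of sample sizes, whereas Theorem 6 holds for every sample size. None of these results concerns clipped regression functions. Theorem 7 also relies on evaluating the fit at fresh paths, so it makes no statement about the original algorithm of [13], which reuses its paths and averages realized cash flows.

Two questions remain open here. One is whether the test for the price extends to several dimensions. The other is whether the base $4$ in (4.1) can be replaced by $9$, which is the true base for Brownian motion [10].
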